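\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\trans}{\mathrm{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}

\title{\bf Minimax Rates for Semiparametric Regression Models with Interval-Censored Multi-State Data and a Common Initial State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asymptotic theory for proportional intensity models with interval-censored multi-state data gives a cube-root rate for the cumulative transition intensities, assuming that every non-absorbing state is occupied at baseline. We study what remains when all subjects start in the same state. For a transition out of a state that is $d\ge1$ steps from the start, let $\kappa=d+2$ if every shortest path to its destination uses it, and $\kappa=d+3$ otherwise. If examinations are separated and the first examination time has a bounded density near zero, no estimator of the cumulative intensity converges uniformly faster than $n^{-1/\kappa}$. When the transition ends some but not all shortest paths, this bound requires that the model allow equal covariate effects across transitions. We attain the exponent in the random-intercept model with time-independent covariates and unknown parameters, given a known design with sufficiently close pairs of examinations throughout the study and a covariate that identifies the variance. For discrete covariates and $\kappa\ge4$, the two bounds agree up to constants. The minimax rate is then $n^{-1/4}$ for death after illness in the illness--death model, and $n^{-1/K}$ for the last transition of a progressive model with $K\ge4$ states.
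\end{abstract}

\noindent{\it Keywords:} Illness--death model; Inception cohort; Minimax lower bound; Proportional intensity; Random effects; Transition graph

\section{Introduction}

Many cohort studies enroll people who are free of a disease and examine them from time to time as the disease develops. The resulting multi-state data are interval-censored, and all states but one are empty at the time origin. Such data are often summarized by plots of estimated cumulative transition intensities. Each point on such a curve integrates the intensity from time zero, including a period in which almost nobody is at risk.

Gu et al.\ (2022) developed nonparametric maximum likelihood estimation for proportional intensity models with normal random effects under interval censoring. Their Theorem~1 gives uniform consistency of the cumulative intensities, and their Lemma~S.2 gives the rate $n^{-1/3}$ in an $L_2$ norm, on which their efficiency theorem rests. These results use their Condition~3, which asks that every non-absorbing state have positive probability at baseline. The condition holds in their simulations, but it excludes any cohort with a common initial state.

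The cube-root rate is familiar from two-state and competing risks models (Groeneboom and Wellner, 1992; Groeneboom et al., 2008), where every transition leaves the initial state. Frydman (1995) and Gomon and Putter (2024) gave nonparametric estimators for richer models, and the latter authors expected the two-state asymptotic results to carry over. Empty risk sets are known to cause trouble under left truncation (Woodroofe, 1985; Pan and Chappell, 1999). For right-censored multi-state data, they are handled by restricting the time range (Bakoyannis, 2019). The closest minimax result that we know is for ordinary regression: Ga\"iffas (2005) showed that a Lipschitz function is estimable at rate $n^{-1/(d+3)}$ at a point where the design density vanishes to order $d$. Our problem differs because the design is generated by the unknown process, the transitions are not observed, and the random effects couple all of the intensities.

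In this article, we show that the cube-root rate fails in general without Condition~3 of Gu et al.\ (2022), and we find the exponent that replaces it. The exponent is read off the transition graph. It depends on how far the transition is from the initial state and on whether its destination can be reached as quickly in another way. The lower bound allows time-dependent covariates and general normal random effects, and it holds at every fixed positive time. The matching upper bound is for a random intercept and time-independent covariates, under conditions on the design stated in Section~3.

\section{Theory and Methods}

\subsection{Models, Data, and Transition Graph}

Let $S(t)$, $0\le t\le1$, be a process on $\{1,\dots,K\}$, with the length of the study as the unit of time. The feasible transitions form an acyclic directed graph with edge set $\D$. We assume that $S(0)=1$ and that every state can be reached from state 1. Given covariate processes $X(\cdot)$ and $Z(\cdot)$ and an independent random effect $b\sim N(0,\Sigma)$, the process is Markov with intensities
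\[
\lambda_{jk}(t)\exp\{\beta_{jk}^\trans X(t)+b^\trans Z(t)\},\qquad (j,k)\in\D .
\]
This is the model of Gu et al.\ (2022), except that we also permit $\Sigma=0$. Write $\Lambda_{jk}(t)=\int_0^t\lambda_{jk}$, $\theta=(\{\beta_{jk}\},\Sigma)$, and $\vartheta=(\theta,\{\Lambda_{jk}\})$.

A subject is examined at $N\ge1$ times $0<\tau_1<\dots<\tau_N\le1$, which are independent of $(b,S(\cdot))$ given the covariates. We observe the covariates, the examination times, and $S(\tau_1),\dots,S(\tau_N)$ for $n$ independent subjects. The \emph{design} is the joint law of the covariates and examination times. It is fixed, and estimators may depend on it.

Let $\rho(i,l)$ be the number of edges in a shortest path from $i$ to $l$, with $\rho(i,i)=0$ and $\rho(i,l)=\infty$ if there is no path. The \emph{depth} of state $j$ is $d_j=\rho(1,j)$. We call $(j,k)\in\D$ a \emph{gate} if every shortest path from 1 to $k$ ends with $(j,k)$. We call it \emph{tied} if some but not all of these paths do. For $j\ne1$, define
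\[
\kappa_{jk}=\begin{cases} d_j+2 & \text{if $(j,k)$ is a gate},\\ d_j+3 & \text{otherwise.}\end{cases}
\]

The following heuristic explains the definition. Changing $\lambda_{jk}$ by a constant on $[0,h]$ shifts $\Lambda_{jk}$ by order $h$ at all later times. About $nh^{d_j+1}$ subjects are seen in state $j$ before time $h$, and the law of their next state changes by order $h$. This is detectable when $nh^{d_j+3}$ is large. For a gate, the number of subjects seen in state $k$ before time $h$, which is about $nh^{d_j+2}$, changes by a constant factor, so detection is easier.

\subsection{Minimum Distance Estimation}\label{sec:est}

For the upper bound, we take $X$ to be time-independent, $Z=1$, and $\Sigma=\sigma^2$. For each subject with $N\ge2$, let $(T,T')$ be one of the pairs $(\tau_l,\tau_{l+1})$, chosen uniformly at random. Let $\X$ be a set of covariate values that is the product of a finite set for the discrete components and a closed cube for the continuous components, if there are any. Let $f(x,s,t)$ be the sub-density of $(X,T,T')$ with respect to counting and Lebesgue measure. We fix a finite set $\X_0\subset\X$ that lies in no affine hyperplane and contains the points $x_0,x_1$ of Condition~\ref{c:var} when these are needed. We also fix an integer $L$ and put $\eta=1/L$ and $I_m=[(m-1)\eta,m\eta]$.

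Define $Q_{il}(s,t;x)=\pr\{S(s)=i,S(t)=l\mid X=x\}$. For $x\in\X_0$, states $i,l$, and intervals $J,J'$, we estimate
\[
\Psi(\vartheta)=\int_J\int_{J'}Q_{il}(s,t;x)\,dt\,ds
\]
by the sample mean $\widehat\Psi$ of
\[
k_x(X)\,1\{T\in J,\ T'\in J',\ S(T)=i,\ S(T')=l\}/f(X,T,T'),
\]
to which subjects with $N=1$ contribute zero. Here, $k_x(X)=1\{X=x\}$ for discrete covariates. For continuous components, the indicator is replaced by the kernel of the Legendre projection on the cube, of degree $\lceil\log^2n\rceil$ in each coordinate, evaluated at $x$.

For each integer $r\ge0$ and large $n$, divide every $I_m$ into \emph{cells of order $r$}, over each of which $s^{1+r/3}$ increases by between $n^{-1/3}$ and $2n^{-1/3}$. A cell $J$ with right endpoint $s_J$ has length $|J|\asymp(ns_J^r)^{-1/3}$. Let $(j,k)$ be the transition of interest, and write $d=d_j$, $\kappa=\kappa_{jk}$, and $h=n^{-1/\kappa}$. We set $v_r(s)=\epsilon_ns^{-\gamma(r)}$, with one of two tunings:
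\begin{align}
&\epsilon_n=n^{-1/3}h^{-1/6}, &&\gamma(r)=r/3-1\{r=\kappa-3\}/6 &&(\kappa\ge4);\label{tune1}\\
&\epsilon_n=n^{-1/3+\varsigma}, &&\gamma(r)=r/3 &&(\varsigma>0).\label{tune2}
\end{align}
We use three families of functionals $\Psi$, each with a tolerance $e(\Psi)$.
\begin{itemize}
\item[(a)] $J\subset I_m$ is a cell of order $d_i$, $J'=I_{m+2}$, $m\le L-2$, and $e(\Psi)=|J|s_J^{d_i}v_{d_i}(s_J)$.
\item[(b)] $J=I_m$, $J'\subset I_{m+2}$ is a cell of order 0, $m\in\{L-3,L-2\}$, and $e(\Psi)=|J'|\epsilon_n$.
\item[(c)] Only if $(j,k)$ is a gate: $i=k$, $J\subset I_m$ is a cell of order $d-1$, $J'=I_{m+2}$, $m\le L-2$, and $e(\Psi)=|J|s_J^{d}v_{d-1}(s_J)$.
\end{itemize}
Unspecified states and the point $x\in\X_0$ range over all their values. The estimator $\widehat\vartheta$ is a point of the parameter space that minimizes
\[
\mathcal C_n(\vartheta)=\max_\Psi|\widehat\Psi-\Psi(\vartheta)|/e(\Psi)
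\]
to within 1. There are finitely many functionals, so it can be chosen measurably from a countable set.

\section{Asymptotic Theory}

The lower bound uses Conditions~\ref{c:par} and \ref{c:gap} below. The upper bound uses Conditions~\ref{c:par}, \ref{c:des}, and \ref{c:var}.

\begin{condition}\label{c:par}
The parameter space $\mathcal P$ consists of all $\vartheta$ such that $\theta$ lies in a compact set $\Theta$ and each $\lambda_{jk}$ is continuous with values in $[1/B,B]$, where $B>1$. The paths of $X$ and $Z$ and their Lipschitz constants are uniformly bounded.
\end{condition}

\begin{condition}\label{c:gap}
For some $\eta_0\in(0,1)$, the conditional law of $\tau_1$ given the covariates has a uniformly bounded density on $(0,\eta_0)$, and $\tau_2-\tau_1\ge\eta_0$ whenever $N\ge2$.
\end{condition}

\begin{condition}\label{c:des}
The covariate $X$ is time-independent, $Z=1$, and $\X$ lies in no affine hyperplane. The function $f(x,s,t)$ is bounded away from zero for $x\in\X$ and $0<s<t<1$ with $1/L\le t-s\le3/L$.
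\end{condition}

\begin{condition}\label{c:var}
Either $\sigma\ge0$ is known, or there exist $x_0,x_1\in\X$ such that, throughout $\Theta$, $\sigma>0$ and $\beta_{1l}^\trans(x_1-x_0)>0$ for every $(1,l)\in\D$.
\end{condition}

\begin{remark}
Condition~\ref{c:gap} corresponds to the separation of examinations assumed by Gu et al.\ (2022). As in their simulations, the first examination may be arbitrarily close to baseline. Condition~\ref{c:des} requires such early examinations, and it is compatible with Condition~\ref{c:gap} when $\eta_0\le1/L$. The integer $L$ does not grow with $n$. Condition~\ref{c:var} gives a covariate its usual role in identifying a frailty distribution (Elbers and Ridder, 1982). One binary risk factor for all exits from state 1 is enough.
\end{remark}

\begin{theorem}\label{thm:lower}
Assume Conditions~\ref{c:par} and \ref{c:gap}, and let $(j,k)\in\D$ with $j\ne1$. If $(j,k)$ is tied, assume also that $\Theta$ contains a point at which all the vectors $\beta_{il}$ are equal. Then there is $c>0$ such that, for every $t\in(0,1]$ and all sufficiently large $n$,
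\[
\inf_{\widehat\Lambda}\ \sup_{\vartheta\in\mathcal P}E_\vartheta|\widehat\Lambda(t)-\Lambda_{jk}(t)|\ge c\,n^{-1/\kappa_{jk}},
\]
where the infimum is over all estimators. The same bound holds for the $L_2[0,1]$ loss.
\end{theorem}

The set $\Theta$ may be a single point, so the bound holds even when $\theta$ is known.

\begin{theorem}\label{thm:upper}
There is $L_0$, depending only on $\D$, $\Theta$, $B$, and $\X$, such that the following statements hold uniformly over $\mathcal P$ under Conditions~\ref{c:par}, \ref{c:des}, and \ref{c:var} with $L\ge L_0$.
\begin{itemize}
\item[(i)] If $\kappa_{jk}\ge4$, the estimator with tuning \eqref{tune1} satisfies
\[
E_\vartheta\sup_{0\le t\le1}|\widehat\Lambda_{jk}(t)-\Lambda_{jk}(t)|\le C\,n^{-1/\kappa_{jk}}(\log n)^{a}
\]
for constants $C$ and $a$, with $a=0$ when the covariates are discrete.
\item[(ii)] If $\kappa_{jk}=3$, the same risk is $O(n^{-1/3+2\varsigma})$ with tuning \eqref{tune2}, for any $\varsigma>0$.
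\item[(iii)] With tuning \eqref{tune2} and families (a) and (b) alone, the expected errors are $O(n^{-1/3+2\varsigma})$ for $\theta$, for each $\Lambda_{1l}$ in the supremum norm, and for each $\Lambda_{il}(\cdot)-\Lambda_{il}(s_0)$ in the supremum norm over $[s_0,1]$, where $s_0>0$ is fixed.
\end{itemize}
\end{theorem}

When the assumptions of both theorems hold, the minimax risk for $\Lambda_{jk}$ is $n^{-1/\kappa_{jk}+o(1)}$ for every transition with $j\ne1$, in pointwise, $L_2$, and supremum loss. It is of exact order $n^{-1/\kappa_{jk}}$ if $\kappa_{jk}\ge4$ and the covariates are discrete. The Appendix contains the proofs.

\begin{remark}\label{rem:smooth}
Smoothness does not remove the effect of the graph. If the baseline intensities are also required to lie in a H\"older ball of order $\alpha>0$ about the constant 1, the proof of Theorem~\ref{thm:lower} gives the lower bound $n^{-(\alpha+1)/(2\alpha+\kappa_{jk})}$. For $\kappa_{jk}\ge4$, this is slower than the usual interval-censoring rate $n^{-(\alpha+1)/(2\alpha+3)}$.
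\end{remark}

\section{Examples}

Table~\ref{tab} lists the rates in several common models. None of these transitions is tied, so the lower bounds hold for every value of $\theta$.

\begin{table}[ht]
\caption{Rates for cumulative intensities when all subjects start in state 1.\label{tab}}
\begin{center}
\begin{tabular}{llccl}
\toprule
Model & Transitions & $(j,k)$ & Gate & Rate\\
\midrule
Progressive, three states & 12, 23 & $(2,3)$ & yes & $n^{-1/3+o(1)}$\\
Progressive, $K\ge4$ states & 12, 23, \dots & $(K-1,K)$ & yes & $n^{-1/K}$\\
Illness--death & 12, 13, 23 & $(2,3)$ & no & $n^{-1/4}$\\
Extended illness--death & 12, 13, 24 & $(2,4)$ & yes & $n^{-1/3+o(1)}$\\
Four states & 12, 23, 24, 34 & $(3,4)$ & no & $n^{-1/5}$\\
\bottomrule
\end{tabular}
\end{center}
Note: The rates are minimax under Conditions~\ref{c:par}--\ref{c:var} with $L\ge L_0$ and discrete covariates. All transitions, including death, are interval-censored. The last graph is the one in the supplementary simulations of Gu et al.\ (2022).
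\end{table}

In the illness--death model, early deaths after illness are hidden among the much more frequent deaths without illness. Recording whether each dead subject had been ill gives the extended model and restores the exponent $1/3$. In general, all transitions keep this exponent exactly when every transition out of a state other than 1 is a gate that starts at depth one.

\section{Discussion}

The assumption that all non-absorbing states are occupied at baseline cannot be dropped from the cube-root theory, whatever estimator is used. By Theorem~\ref{thm:upper}(iii), the loss concerns the height of a cumulative intensity curve, while its increments away from the origin keep the exponent $1/3$. This supports plotting such curves from a positive landmark time in cohorts with a common initial state.

Several questions remain. Our estimator serves to establish the rates: it uses the design density, and we have not studied its computation. We have not shown that the nonparametric maximum likelihood estimator attains these rates, nor have we addressed root-$n$ inference for $\theta$. The upper bound does not cover time-dependent covariates, random slopes, or designs that lack early or closely spaced examinations. For a tied transition, a faster rate may be possible if the covariate effects are known to differ between the competing paths.

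\section*{Appendix. Proofs of Theorems}

The proofs rely on three lemmas, which follow them. The constants $c$ and $C$ may change from line to line and do not depend on $n$ or on the parameter. We write $F(s,t]=F(t)-F(s)$, and a dot denotes a derivative in time. Given the covariates and the random effect, $P(s,t)$ is the transition matrix and $p_i(t)=P_{1i}(0,t)$. A tilde marks a quantity computed under a second parameter value, and $\delta F=F-\widetilde F$.

For cumulative intensity matrices $G$ and $\widetilde G$, Duhamel's equation (Andersen et al., 1993, Theorem II.6.2) reads
\begin{equation}\label{duh}
\delta P(s,t)=\int_s^tP(s,u)\,d\delta G(u)\,\widetilde P(u,t).
\end{equation}
We also use integration by parts in the form
\begin{equation}\label{ibp}
\int_s^tg\,dF=g(s)F(s,t]+\int_s^t\dot g(u)F(u,t]\,du .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $d=d_j\ge1$ and $\kappa=\kappa_{jk}$. Fix $\theta\in\Theta$, with all $\beta_{il}$ equal if $(j,k)$ is tied. Choose a smooth function $\varphi$ supported in $(0,1)$ with
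\[
\int\varphi(y)\,dy=1,\qquad\int y^d\varphi(y)\,dy=0 .
\]
Under the first parameter, all baseline intensities equal 1. Under the second, $\widetilde\lambda_{jk}(u)=1+\varepsilon\varphi(u/h)$. If $(j,k)$ is tied, there is a state $j'\ne j$ of depth $d$ with $(j',k)\in\D$, and we also set
\[
\widetilde\lambda_{j'k}(u)=1-\varepsilon(\nu_j/\nu_{j'})\varphi(u/h),
\]
where $\nu_i$ is the number of shortest paths from 1 to $i$. Otherwise, all terms involving $j'$ below are omitted. The remaining intensities are unchanged. Both parameters lie in $\mathcal P$ when $0<\varepsilon\le\varepsilon_0$, for a small constant $\varepsilon_0$, and $|\delta\Lambda_{jk}(t)|=\varepsilon h$ for all $t\ge h$.

We condition on $(X,Z,b)$. With $\omega=Ce^{C\|b\|}\ge1$, both sets of conditional intensities lie in $[1/\omega,\omega]$. Those of the first parameter, denoted by $a_{il}$, have Lipschitz constant at most $\omega$. In this proof, $\lesssim$ allows a factor $C\omega^C$. Put $t_b=\eta_0/\omega$, and suppose for now that $h\le t_b/2$. On $[0,t_b]$, the exponential factor in Lemma~\ref{lem:P} is at least $e^{-K}$.

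By \eqref{duh},
\[
\widetilde p_l(t)-p_l(t)=\varepsilon\sum_{i\in\{j,j',k\}}\int_0^{t\wedge h}g_i(u)\widetilde P_{il}(u,t)\,du,
\]
where
\[
g_j(u)=-\varphi(u/h)p_j(u)a_{jk}(u),\quad g_{j'}(u)=\frac{\nu_j}{\nu_{j'}}\varphi(u/h)p_{j'}(u)a_{j'k}(u),\quad g_k=-g_j-g_{j'} .
\]
The probability of more than $d$ jumps by time $u$ is $\lesssim u^{d+1}$. Summing over paths with exactly $d$ jumps therefore gives $|p_j(u)a_{jk}(u)-c_ju^d|\lesssim u^{d+1}$. Here, $c_j$ is $a_{jk}(0)/d!$ times the sum, over shortest paths to $j$, of the product of their intensities at zero. The same holds for $j'$. In the tied case, all the $a_{il}(0)$ are equal, so $c_j/\nu_j=c_{j'}/\nu_{j'}$ and the leading terms of $g_k$ cancel. By the choice of $\varphi$, we obtain
\[
|g_i(u)|\lesssim u^{m_i},\qquad\Bigl|\int_0^hg_i(u)\,du\Bigr|\lesssim h^{d+2},
\]
where $m_k=d+1$ in the tied case and $m_i=d$ in all other cases. We have $d_k=d+1$ for a gate or a tied transition, and $d_k\le d$ otherwise. Hence $2m_i-d_i\ge\kappa-3$ and $d_i\le d+1$ for $i\in\{j,j',k\}$.

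Let $\chi^2(t)=\sum_l\{\delta p_l(t)\}^2/p_l(t)$. For $t\le t_b$ and $\rho=\rho(i,l)<\infty$, Lemma~\ref{lem:P} gives $p_l(t)\gtrsim t^{d_l}\ge t^{d_i+\rho}$. If $t\le h$, the $i$th integral above is $\lesssim t^{m_i+1+\rho}$ in absolute value. If $t\ge h$, we split $\widetilde P_{il}(u,t)$ into $\widetilde P_{il}(0,t)$ and a remainder of size $\lesssim ut^{(\rho-1)_+}$, which shows that the integral is $\lesssim h^{d+2}t^{(\rho-1)_+}$. Since $2(\rho-1)_+-\rho\ge-1$,
\begin{equation}\label{chi}
\chi^2(t)\lesssim\varepsilon^2t^{\kappa-1}\quad(t\le h),\qquad
\chi^2(t)\lesssim\varepsilon^2h^{2d+4}t^{-d-2}\quad(h\le t\le t_b).
\end{equation}

Next, we bound the Kullback--Leibler divergence between the laws of the observed states given the examination times. The two sets of intensities agree after time $h$. If $\tau_1\ge h$, the Markov property bounds the divergence by $\chi^2(\tau_1\wedge t_b)$. If $\tau_1=s<h$, every later examination falls after $t_b$. The divergence is then at most that for the pair $(S(s),S(t_b))$, and hence at most
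\[
\chi^2(s)+\sum_i\widetilde p_i(s)\sum_{l:\,\rho(i,l)<\infty}\frac{\{\delta P_{il}(s,t_b)\}^2}{P_{il}(s,t_b)} .
\]
The denominators are $\gtrsim1$, and $\widetilde p_i(s)\lesssim h^{d_i}$. By \eqref{duh}, $|\delta P_{il}(s,t_b)|\lesssim\varepsilon h^{1+\rho_i}$, where $\rho_i=\rho(i,j)\wedge\rho(i,j')\ge(d-d_i)_+$. The double sum is therefore $\lesssim\varepsilon^2h^{d+2}$. Integrating over $\tau_1$ with Condition~\ref{c:gap} and \eqref{chi} bounds the divergence by
\[
C\omega^C\varepsilon^2(h^\kappa+h^{d+3}+h^{2d+4})\le C\omega^C\varepsilon^2h^\kappa .
\]

The squared Hellinger distance is at most the smaller of 2 and the divergence, and it cannot increase when $b$ is hidden. All moments of $\omega$ are finite. Thus, for every $q>0$, the squared Hellinger distance between the two laws of one subject's data is at most
\[
C\varepsilon^2h^\kappa+2\pr(h>t_b/2)\le C\varepsilon^2h^\kappa+C_qh^q .
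\]
With $\varepsilon=\varepsilon_0$ and $h=n^{-1/\kappa}$, this is $O(1/n)$. The Hellinger affinity of the two laws of the sample is then bounded away from zero. Le Cam's two-point method (Tsybakov, 2009, Chapter 2) bounds the minimax risk below by a constant times the distance between the two targets. This distance is $\varepsilon_0h$ at any $t\ge h$ and at least $\varepsilon_0h(1-h)^{1/2}$ in $L_2$. Remark~\ref{rem:smooth} follows on taking $\varepsilon=\varepsilon_0h^\alpha$ and $h=n^{-1/(2\alpha+\kappa)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $L_0$ from Lemma~\ref{lem:stab}. Constants may now depend on $L$. Let $\bar p_i(s)=\pr\{S(s)=i\mid X=x\}$ and $\bar P_{il}(s,t)=Q_{il}(s,t;x)/\bar p_i(s)$. By Lemma~\ref{lem:post}, $\bar p_i(s)\asymp s^{d_i}$.

We first bound the criterion at the true value $\vartheta$, starting with discrete covariates. The summands of $\widehat\Psi$ are bounded and have mean $\Psi(\vartheta)$. Their second moment is at most $CM$, where $M$ equals $|J|s_J^{d_i}$, $|J'|$, and $|J|s_J^{d+1}$ in families (a), (b), and (c), respectively. In each case $nM\ge c$, so Rosenthal's inequality gives $\|\widehat\Psi-\Psi(\vartheta)\|_{L_q}\le C_q(M/n)^{1/2}$ for $q\ge2$. Let $J$ denote the cell used by $\Psi$, and let $r$ be its order. Since $n|J|^3s_J^r\asymp1$, in all three families
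\begin{equation}\label{noise}
\frac{\|\widehat\Psi-\Psi(\vartheta)\|_{L_q}}{e(\Psi)}\le C_q\frac{|J|}{v_r(s_J)} .
\end{equation}
There are $O(n^{1/3})$ functionals, and boundedly many for each cell. Under \eqref{tune1}, the ratio $|J|/v_r(s_J)$ is of order $h^{1/6}$ if $r\ne\kappa-3$. For the $\nu$th cell from the left of order $\kappa-3$, it is of order $(h/s_J)^{1/6}\asymp\nu^{-1/(2\kappa)}$. With $q=4\kappa$,
\[
E\,\mathcal C_n(\vartheta)^q\le Cn^{1/3}h^{2\kappa/3}+C\sum_{\nu\ge1}\nu^{-2}\le C .
\]
Under \eqref{tune2}, every ratio is of order $n^{-\varsigma}$, and a large $q$ gives the same conclusion. Under both tunings, $|J|\le Cv_r(s_J)$.

Suppose that there are continuous covariates. On a fixed complex neighborhood of the cube, each $\exp(\beta_{il}^\trans x)$ has positive real part. Since the graph is acyclic, a conditional transition probability is a finite sum of integrals of at most $K-1$ intensities times exponential factors, and these factors have modulus at most one on that neighborhood. Hence $Q_{il}$ is analytic and uniformly bounded there. Its Legendre expansion converges geometrically, so the bias of $\widehat\Psi$ is $O(1/n)=O\{(M/n)^{1/2}\}$. Also, $|k_x|\le(\log n)^C$. Thus \eqref{noise} holds with an extra factor $(\log n)^C$. In all cases, $D=2\mathcal C_n(\vartheta)+1$ satisfies $ED\le C(\log n)^a$, with $a=0$ for discrete covariates.

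Now take $\widetilde\vartheta=\widehat\vartheta$, so that $|\delta\Psi|\le De(\Psi)$ for every functional. We verify the hypotheses of Lemma~\ref{lem:stab} with $\epsilon=CD\epsilon_n$. In family (a), the sum of $\Psi$ over $l$ is $\eta\int_J\bar p_i\asymp|J|s_J^{d_i}$. The ratio of $\Psi$ to this sum is a weighted average over $s\in J$ of $\eta^{-1}\int_{I_{m+2}}\bar P_{il}(s,t)\,dt$. This function of $s$ is uniformly Lipschitz by Lemmas~\ref{lem:P} and \ref{lem:post}. Its values under the two parameters therefore differ by at most
\[
C\{Dv_{d_i}(s_J)+|J|\}\le CDv_{d_i}(s),
\]
which is \eqref{hypB}. Family (b) and the Lipschitz continuity of $Q_{il}$ in $t$ give \eqref{hypF}. For a gate, the derivative of $\bar p_k$ is $O(s^d)$, so family (c) gives $|\delta\bar p_k(s)|\le Cs_J^d\{Dv_{d-1}(s_J)+|J|\}$ for $s\in J$. Since $s_J\le Cs$ when $s\ge h$, this is \eqref{hypG}.

Let $A_{il}(t)=\exp(\beta_{il}^\trans x)\Lambda_{il}(t)$. Trivially, $|\delta A_{jk}(t)|\le Ch$ for $t\le h$. Under \eqref{tune1}, $\gamma(\kappa-3)>0$ and $\epsilon_nh^{-\gamma(\kappa-3)}=h$. We apply \eqref{concl1} with $s=h$ if $(j,k)$ is not a gate, and \eqref{concl2} if it is. Either way,
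\[
\sup_t|\delta A_{jk}(t)|\le CDh,\qquad x\in\X_0 .
\]
If $\kappa=3$, the transition is a gate with $d=1$, and \eqref{concl2} gives the bound $CD\epsilon_n\log n$ under \eqref{tune2}.

Since $\X_0$ lies in no affine hyperplane, $\log\Lambda_{il}(t)$ is a fixed linear combination of the values of $\log A_{il}(t)$ over $x\in\X_0$. Both $\Lambda_{il}(t)$ and $A_{il}(t)$ are of order $t$, so $|\delta\Lambda_{il}(t)|\le C\max_x|\delta A_{il}(t)|$. This proves (i) and (ii). Likewise, $\beta_{il}$ is a fixed linear function of the values of $\log A_{il}(1/2,1]$. Part (iii) then follows from \eqref{concl1} and $\gamma(0)=0$.
\end{proof}

\section*{Supplementary Lemmas}

\begin{lemma}\label{lem:P}
Suppose that the intensities of all transitions in $\D$ lie in $[1/\omega,\omega]$. Let $0\le s<t\le1$ and $\rho=\rho(i,l)$. If $\rho=\infty$, then $P_{il}(s,t)=0$. Otherwise,
\[
\frac{e^{-K\omega(t-s)}}{\rho!\,\omega^\rho}(t-s)^\rho\le P_{il}(s,t)\le C\omega^C(t-s)^\rho,\qquad
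|\partial_sP_{il}|+|\partial_tP_{il}|\le C\omega^C(t-s)^{(\rho-1)_+}.
\]
\end{lemma}

\begin{proof}
The lower bound comes from one shortest path. The upper bound holds because the number of jumps is dominated by a Poisson variable with mean $K\omega(t-s)$. Kolmogorov's equations express the derivatives through transition probabilities between states at distance at least $\rho-1$.
\end{proof}

For the other two lemmas, we work in the setting of Section~\ref{sec:est} under Condition~\ref{c:par}, with two parameters in $\mathcal P$ and $x\in\X_0$. Let $A$ be the matrix with entries $A_{il}(t)=\exp(\beta_{il}^\trans x)\Lambda_{il}(t)$ for $(i,l)\in\D$, zeros at other off-diagonal positions, and zero row sums. Let $\xi$ be standard normal, and put $W=e^{\sigma\xi}$ and $\widetilde W=e^{\widetilde\sigma\xi}$. Then $P$ has cumulative intensity matrix $WA$. Expectations are over $\xi$, and $\lesssim$ now allows a factor $Ce^{C|\xi|}$. Define
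\[
\bar p_i=Ep_i,\qquad R_i=E(Wp_i),\qquad\pi_i=p_i/\bar p_i,\qquad\mu_i=R_i/\bar p_i=E(W\pi_i).
\]
Thus $\pi_i(s)$ is the density of the law of $\xi$ given $S(s)=i$ relative to its prior law, and $\bar P_{il}(s,t)=E\{\pi_i(s)P_{il}(s,t)\}$.

Let $\gamma$ be any sequence with $\gamma(0)=0$ and $0\le\gamma(r+1)-\gamma(r)\le1/2$. Both tunings have this property. Write $\gamma_i=\gamma(d_i)$ and
\[
O_m=\max_{x\in\X_0}\max_{(i,l)\in\D}\ \sup_{0<s<t;\ s,t\in I_m}s^{\gamma_i}|\delta A_{il}(s,t]|,\qquad H_m=|\delta\sigma|+\sum_{r\le m}O_r .
\]
Adding over bins gives, for all entries of $A$,
\begin{equation}\label{incr}
|\delta A_{il}(s,t]|\le CH_ms^{-\gamma_i},\qquad0<s<t\le m\eta .
\end{equation}
Since $|\delta W|\lesssim|\delta\sigma|$, we also have
\begin{equation}\label{WA}
|\delta(WA_{il})(s,t]|\lesssim|\delta A_{il}(s,t]|+(t-s)|\delta\sigma| .
\end{equation}

The next lemma shows that conditioning on a rarely occupied state does not destabilize the law of the random effect.

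\begin{lemma}\label{lem:post}
For $0<s\le m\eta$, with constants that do not depend on $L$, we have $\bar p_i(s)\asymp R_i(s)\asymp s^{d_i}$ and
\[
\pi_i(s)+|\dot\pi_i(s)|\lesssim1,\qquad|\delta\pi_i(s)|\lesssim H_ms^{-\gamma_i},\qquad|\delta p_i(s)|\lesssim H_m .
\]
If $d_i\ge1$, then also $|\delta R_i(s)|\le CH_ms^{d_i-1-\gamma(d_i-1)}$.
\end{lemma}

\begin{proof}
The orders of $\bar p_i$ and $R_i$ follow from Lemma~\ref{lem:P}, on restricting to $|\xi|\le1$ for the lower bounds. In formula \eqref{duh} for $\delta p(s)$, the integrand against $d\delta(WA_{il})(u)$ has derivative $\lesssim u^{(d_i-1)_+}$, and it vanishes at zero unless $i=1$. Because $(d_i-1)_+-\gamma_i\ge-1/2$, relations \eqref{ibp}, \eqref{incr}, and \eqref{WA} give $|\delta p_i(s)|\lesssim H_m$ for every $i$.

For a row-vector function $g$, define $g^{[0]}=g$ and $g^{[r+1]}(s)=\int_0^sg^{[r]}dA$. Let $g$ be either $p$ or the constant vector $e=(1,0,\dots,0)$. An entry $A_{il}$ is nonzero only if $d_i\ge d_l-1$. Lemma~\ref{lem:P} and induction therefore yield
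\[
|g_l^{[r]}(s)|\lesssim s^{r\vee d_l},\qquad|\dot g_l^{[r]}(s)|\lesssim s^{\{(r\vee d_l)-1\}_+}.
\]
We claim that
\begin{equation}\label{iter}
|\delta g^{[r+1]}_l(s)|\lesssim H_ms^{r-\gamma(r)},\qquad r\ge0 .
\end{equation}
Write $\delta g^{[r+1]}=\int\delta g^{[r]}d\widetilde A+\int g^{[r]}d\delta A$. The first term is $\lesssim H_ms$ if $r=0$, and by induction it is $\lesssim H_ms^{r-\gamma(r-1)}$ if $r\ge1$. By \eqref{ibp} and \eqref{incr}, the contribution of $g^{[r]}_i$ to the second term is $\lesssim H_ms^{\nu-\gamma(\nu)}$, where $\nu=r\vee d_i$. Both $\gamma(\nu)$ and $\nu-\gamma(\nu)$ are nondecreasing, so \eqref{iter} follows.

Let $r=d_i$. We iterate $p=e+Wp^{[1]}$ and note that $e_i^{[r']}=0$ for $r'<r$. This gives
\[
p_i=W^rp_i^{[r]}=W^re_i^{[r]}+W^{r+1}p_i^{[r+1]} .
\]
The first equality and \eqref{iter} give the bound on $\delta R_i$. The function $e_i^{[r]}$ does not depend on $\xi$. It is a sum of positive iterated integrals along shortest paths, so $e_i^{[r]}(s)\asymp s^r$. By the preceding bounds, $y=p_i^{[r+1]}/e_i^{[r]}$ satisfies $|y|+|\dot y|\lesssim1$ and $|\delta y|\lesssim H_ms^{-\gamma_i}$. Finally,
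\[
\pi_i=\frac{W^r+W^{r+1}y}{E(W^r+W^{r+1}y)},
\]
and the denominator equals $\bar p_i/e_i^{[r]}\asymp1$. The bounds on $\pi_i$ follow.
\end{proof}

\begin{lemma}\label{lem:stab}
Assume Condition~\ref{c:var}. There is $L_0\ge8$, depending only on $\D$, $\Theta$, $B$, and $\X$, for which the following holds when $L\ge L_0$. Suppose that, for all $x\in\X_0$ and $(i,l)\in\D$,
\begin{align}
\Bigl|\eta^{-1}\int_{I_{m+2}}\delta\bar P_{il}(s,t)\,dt\Bigr|&\le\epsilon s^{-\gamma_i} &&(0<s\in I_m,\ m\le L-2),\label{hypB}\\
\Bigl|\eta^{-1}\int_{I_m}\delta Q_{il}(s,t)\,ds\Bigr|&\le\epsilon &&(t\in I_{m+2},\ m=L-3,L-2).\label{hypF}
\end{align}
Then, for a constant $C_L$,
\begin{equation}\label{concl1}
|\delta\sigma|\le C_L\epsilon,\qquad|\delta A_{il}(s,t]|\le C_L\epsilon s^{-\gamma_i}\quad(0<s<t\le1).
\end{equation}
Suppose further that $(j,k)$ is a gate with $d=d_j\ge1$ and that, for some $h\in(0,1/2)$,
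\begin{equation}\label{hypG}
|\delta\bar p_k(s)|\le\epsilon s^{d-\gamma(d-1)}\qquad(h\le s\le1/2).
\end{equation}
Then
\begin{equation}\label{concl2}
\sup_{t\ge h}|\delta A_{jk}(h,t]|\le C_L\epsilon\Bigl\{h^{-\gamma(d-1)}+\int_h^1s^{-1-\gamma(d-1)}ds\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $O_*=\max_mO_m$. In Steps 1--3, constants do not depend on $L$.

\emph{Step 1: expansion over a short interval.} Let $(i,l)\in\D$, $s\in I_m$, and $t\in I_{m+2}$. We show that
\begin{equation}\label{step1}
\bigl|\delta\bar P_{il}(s,t)-\delta\{\mu_i(s)A_{il}(s,t]\}\bigr|\le C\eta^{1/2}s^{-\gamma_i}(O_*+\eta H_m).
\end{equation}
By the forward equation, $\bar P_{il}(s,t)-\mu_i(s)A_{il}(s,t]=E\{\pi_i(s)U\}$, where
\[
U=\sum_{i'}\int_s^t\bigl[P_{ii'}(s,u)-1\{i'=i\}\bigr]\,d(WA_{i'l})(u),\qquad|U|\lesssim\eta^2 .
\]
Put $z=s^{-\gamma_i}(O_*+\eta|\delta\sigma|)$. If $\rho=\rho(i,i')<\infty$, then $\gamma_{i'}\le\gamma_i+\rho/2$. Hence, by \eqref{WA},
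\[
|\delta(WA_{i'l'})(u,u']|\lesssim z(u-s)^{-\rho/2},\qquad s<u<u'\le t .
\]
For an integrand whose derivative is $\lesssim(u-s)^{(\rho-1)_+}$, the last term in \eqref{ibp} is therefore $\lesssim z\int_s^t(u-s)^{-1/2}du\lesssim\eta^{1/2}z$. Applied to \eqref{duh}, in which the boundary term is present only for $i'=i$, this gives $|\delta P_{il'}(s,u)|\lesssim z$ for all $l'$ and $u\in[s,t]$. Changing the integrands in $U$ thus changes $U$ by $\lesssim\eta z$. Those integrands vanish at $u=s$, so changing the integrators changes $U$ by $\lesssim\eta^{1/2}z$. Hence $|\delta U|\lesssim\eta^{1/2}z$, and Lemma~\ref{lem:post} yields \eqref{step1}.

\emph{Step 2: the intensities.} By Lemma~\ref{lem:post}, $\mu_i\asymp1$ and $|\delta\mu_i(s)|\le CH_ms^{-\gamma_i}$. Therefore,
\begin{equation}\label{step2}
|\delta\bar P_{il}(s,t)-\mu_i(s)\delta A_{il}(s,t]|\le Cs^{-\gamma_i}(\eta^{1/2}O_*+\eta H_m).
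\end{equation}
We average over $t\in I_{m+2}$ and use \eqref{hypB}. For $s\in I_m$, this places $\delta A_{il}(s)$ within $Cs^{-\gamma_i}(\epsilon+\eta^{1/2}O_*+\eta H_m)$ of a number that does not depend on $s$. Thus, for $m\le L-2$,
\begin{equation}\label{osc}
O_m\le C(\epsilon+\eta^{1/2}O_*+\eta H_m).
\end{equation}
For $m=L-3,L-2$, we have $s\ge1/2$, $\bar p_i\asymp1$, and $|\delta\bar p_i|\le CH_m$. Also, $\bar P_{il}\le C\eta$ under both parameters. Hence \eqref{step2} remains true with $\delta Q_{il}$ and $R_i$ in place of $\delta\bar P_{il}$ and $\mu_i$. Averaging over $s\in I_m$ and using \eqref{hypF} extends \eqref{osc} to the last two bins.

Since $O_m=H_m-H_{m-1}$ and $H_0=|\delta\sigma|$, the discrete Gronwall inequality gives $H_L\le C(|\delta\sigma|+\epsilon/\eta+\eta^{-1/2}O_*)$ for small $\eta$. Substitution in \eqref{osc} yields $O_*\le C(\epsilon+\eta^{1/2}O_*+\eta|\delta\sigma|)$. For small $\eta$, it follows that
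\begin{equation}\label{Ostar}
O_*+\eta H_L\le C(\epsilon+\eta|\delta\sigma|).
\end{equation}
If $\sigma$ is known, this and \eqref{incr} prove \eqref{concl1}.

\emph{Step 3: the variance.} For $(1,l)\in\D$, let $V_l(t)=\int_0^t\mu_1\,dA_{1l}$. Let $A_+$ and $V_+$ be the sums of $A_{1l}$ and $V_l$ over these $l$. Then
\[
\mu_1=\frac{E(We^{-WA_+})}{E(e^{-WA_+})},\qquad V_+=-\log E(e^{-WA_+}).
\]
In particular, $\mu_1$ is a smooth function of $(\sigma,A_+)$. For $s$ and $t$ as in Step 1 and $u\in[s,t]$, we thus have $|\delta\{\mu_1(u)-\mu_1(s)\}|\le C(O_*+\eta H_L)$. Together with \eqref{ibp}, this shows that
\[
V_l(s,t]-\mu_1(s)A_{1l}(s,t]=\int_s^t\{\mu_1(u)-\mu_1(s)\}\,dA_{1l}(u)
\]
differs by at most $C\eta(O_*+\eta H_L)$ between the two parameters. By \eqref{step1}, \eqref{Ostar}, and \eqref{hypB}, the oscillation of $\delta V_l$ on each $I_m$ with $m\le L-2$ is at most $C(\epsilon+\eta^{3/2}|\delta\sigma|)$. Adding over bins gives
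\begin{equation}\label{zeta}
\zeta:=\max_{x,l}\sup_{t\le1/2}|\delta V_l(t)|\le C(\epsilon/\eta+\eta^{1/2}|\delta\sigma|).
\end{equation}

We next show that $|\delta\sigma|\le C\zeta$. We can write $E(W)/\mu_1=g_\sigma(V_+)$, where $g_\sigma(y)$ is positive and smooth in $(\sigma,y)$ for $y\ge0$. Its value at $y=0$ is 1, and its slope there is $\mathrm{var}(W)/\{E(W)\}^2=e^{\sigma^2}-1$. Put $\Delta=e^{\widetilde\sigma^2}-e^{\sigma^2}$. Because $\sigma$ is bounded away from zero on $\Theta$, we have $|\Delta|\asymp|\delta\sigma|$ and
\[
g_{\widetilde\sigma}(y)/g_\sigma(y)=1+\Delta y+O(|\Delta|y^2).
\]
Fix one $l$ with $(1,l)\in\D$. By \eqref{ibp}, for $t\le1/2$,
\[
E(\widetilde W)\widetilde A_{1l}(t)=\int_0^tg_{\widetilde\sigma}(\widetilde V_+)\,d\widetilde V_l=E(W)\int_0^t\frac{g_{\widetilde\sigma}(V_+)}{g_\sigma(V_+)}\,dA_{1l}+O(\zeta).
\]
The ratio $\widetilde A_{1l}/A_{1l}$ is bounded away from zero and infinity. Hence, for $t$ below a small constant,
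\[
\log\frac{E(\widetilde W)\widetilde A_{1l}(t)}{E(W)A_{1l}(t)}=\Delta M_x(t)+O(|\Delta|t^2+\zeta/t),\qquad M_x(t)=\frac{\int_0^tV_+(u;x)\,d\Lambda_{1l}(u)}{\Lambda_{1l}(t)} .
\]
The difference between the left sides at $x_1$ and $x_0$ is $(\widetilde\beta_{1l}-\beta_{1l})^\trans(x_1-x_0)$, which does not depend on $t$. By Condition~\ref{c:var}, $V_+(u;x_1)-V_+(u;x_0)\asymp u$, so $M_{x_1}(t)-M_{x_0}(t)\asymp t$. Comparing the times $t$ and $t^2$ gives
\[
c|\Delta|t\le C|\Delta|t^2+C\zeta/t^2 .
\]
A small fixed $t$ now yields $|\delta\sigma|\le C\zeta$. By \eqref{zeta}, $|\delta\sigma|\le C\epsilon/\eta$ for small $\eta$, and \eqref{concl1} follows from \eqref{Ostar} and \eqref{incr}. We choose $L_0$ so that $\eta$ is small enough in Steps 2 and 3.

\emph{Step 4: gates.} Constants may now depend on $L$. Averaging the forward equation over $\xi$ gives $d\bar p_k=\sum_iR_i\,dA_{ik}$, where $i$ runs over $k$ and its predecessors. Hence
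\[
d\delta A_{jk}=\frac{d\delta\bar p_k}{R_j}-\sum_i\frac{\delta R_i}{R_j}\,d\widetilde A_{ik}-\sum_{i\ne j}\frac{R_i}{R_j}\,d\delta A_{ik} .
\]
Because $(j,k)$ is a gate, every $i\ne j$ in these sums has $d_i\ge d+1$. Put $v(s)=\epsilon s^{-\gamma(d-1)}$ and $F=v(h)+\int_h^1s^{-1}v(s)\,ds$. We integrate the identity over $(h,t]$ with $t\le1/2$, recalling that $R_i\asymp s^{d_i}$ and $|\dot R_i|\le Cs^{d_i-1}$.

The first term is at most $CF$ in absolute value, by \eqref{hypG} and integration by parts. For the second, Lemma~\ref{lem:post} and $H_L\le C\epsilon$ give $|\delta R_i(s)|\le Cs^{d-1}v(s)$ whenever $d_i\ge d$, so this term is also at most $CF$. For the third, let $r=d_i-d\ge1$. The ratio $R_i/R_j$ is $O(s^r)$, and its derivative is $O(s^{r-1})$. Moreover, $\gamma_i\le\gamma(d-1)+(r+1)/2\le\gamma(d-1)+r$, so \eqref{concl1} gives $|\delta A_{ik}(s,t]|\le Cs^{-r}v(s)$. By \eqref{ibp}, the third term is at most $CF$. Finally, $|\delta A_{jk}(1/2,t]|\le C\epsilon$ for $t>1/2$ by \eqref{concl1}. This proves \eqref{concl2}.
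\end{proof}

\section*{References}
\begin{list}{}{\leftmargin2em\itemindent-2em\itemsep0pt}
\item Andersen, P. K., Borgan, \O., Gill, R. D., and Keiding, N. (1993), \emph{Statistical Models Based on Counting Processes}, Springer.
\item Bakoyannis, G. (2019), `Nonparametric analysis of nonhomogeneous multi-state processes based on clustered observations', arXiv:1912.00487.
\item Elbers, C. and Ridder, G. (1982), `True and spurious duration dependence: the identifiability of the proportional hazard model', \emph{Review of Economic Studies} 49, 403--409.
\item Frydman, H. (1995), `Nonparametric estimation of a Markov ``illness-death'' process from interval-censored observations, with application to diabetes survival data', \emph{Biometrika} 82, 773--789.
\item Ga\"iffas, S. (2005), `Convergence rates for pointwise curve estimation with a degenerate design', \emph{Mathematical Methods of Statistics} 14, 1--27.
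\item Gomon, D. and Putter, H. (2024), `Non-parametric estimation of transition intensities in interval censored Markov multi-state models without loops', arXiv:2409.07176.
\item Groeneboom, P., Maathuis, M. H., and Wellner, J. A. (2008), `Current status data with competing risks: consistency and rates of convergence of the MLE', \emph{Annals of Statistics} 36, 1031--1063.
\item Groeneboom, P. and Wellner, J. A. (1992), \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}, Birkh\"auser.
\item Gu, Y., Zeng, D., Heiss, G., and Lin, D. Y. (2022), `Maximum likelihood estimation for semiparametric regression models with interval-censored multi-state data', arXiv:2209.07708.
\item Pan, W. and Chappell, R. (1999), `A note on inconsistency of NPMLE of the distribution function from left truncated and case I interval censored data', \emph{Lifetime Data Analysis} 5, 281--291.
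\item Tsybakov, A. B. (2009), \emph{Introduction to Nonparametric Estimation}, Springer.
\item Woodroofe, M. (1985), `Estimating a distribution function with truncated data', \emph{Annals of Statistics} 13, 163--177.
\end{list}

\end{document}
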